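# BEYOND BINARY COSTS: A PENALTY REVERSAL CAN NEED AS MANY JOINT ACTIONS AS THERE ARE AGENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a joint training target is split into independent local policies, a larger safety multiplier can make the team less safe. For one state, binary actions, Kullback–Leibler (KL) regularization, and exact extraction, Anonymous (2026) proved that every zero-or-one cost admitting such a reversal admits one on four joint actions. We determine, to within one action, how this bound changes for real-valued costs in the same setting. With $N\ge7$ agents, a cost with three values can require exactly $N-2$ joint actions. With $N\ge8$, a cost with four values can require exactly $N$. No cost requires more than $N+1$. The lower bounds also hold for a zero-or-one cost in a stochastic two-state model. We then ask whether the costs that never reverse can still be classified. For costs given as integer polynomials, recognizing them is coNP-complete at degree two and complete for the universal theory of the reals at every fixed degree of at least four.

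## 1 INTRODUCTION

Occupancy-based offline learners enforce a budget by penalizing the cost of a joint target (Lee et al., 2021; 2022). In a cooperative team, each agent then copies its own marginal of that target and acts independently. The correlations of the target are lost, so the quantity that was penalized differs from the cost that the team pays.

Anonymous (2026) showed that the two can move in opposite directions. They also showed that this failure is simple for Boolean costs in the one-state KL problem with binary actions. However large the team, a cost that reverses for some target reverses for a target on four joint actions. The remaining costs form a short explicit list.

Safety costs often distinguish a minor incident from a major one, or add up hazards between pairs of agents. A similar theorem for these costs would let a designer certify a cost by examining only small targets. We ask: *how many joint actions can it take to expose a reversal when the cost is not Boolean, and can the costs that never reverse still be recognized?*

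A single extra cost level removes every constant bound. The example is a worst-incident cost, which charges one if any critical agent acts and a smaller amount if only minor agents act. Except for the two-state corollary, all our results assume one state, binary actions, KL regularization, and exact extraction. Our contributions are:

- **Nearly exact witness bounds.** Three cost levels can force $N-2$ joint actions for $N\ge7$, four levels can force $N$ for $N\ge8$, and $N+1$ always suffice. Both constructions are explicit and nondecreasing in every action. They carry over to a Boolean cost with two states.
- **An embedding theorem.** Every integer polynomial on a simplex is the deployed cost on some set of joint actions, under a cost whose reversals all come from that set. Minimal witness supports can therefore form any prescribed antichain of sets of size at least two.
- **Limits on classification.** Recognizing the costs that never reverse is coNP-complete for pairwise costs and $\forall\mathbb R$-complete for each fixed degree of at least four. At degree four, every witness can be forced to use a doubly exponentially small probability.

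## 2 Related Work

**Penalty reversals.** Independent extraction can produce joint actions outside the data (Matsunaga et al., 2023). The closest work is Anonymous (2026), from which we take the model, the response formula, and the notion of a witness. Their Theorem A.1 gives the sharp bound of four for Boolean costs, and their Theorem A.2 gives the classification. Their Theorem B.1 treats real-valued costs for two agents, where two joint actions suffice. We know of no earlier example that requires more than four. Our calculation with the odds of critical agents adapts their analysis of hard disjunctions (their Section A.8).

**Tests of bounded size.** Taylor & Zwicker (1995) showed that trades among boundedly many coalitions cannot characterize weighted voting games. Our lower bounds are similar in spirit but use a different mechanism: equal success probabilities are extremal for independent trials, as in Hoeffding (1956).

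**Polynomial optimization.** Our reductions start from the clique formula of Motzkin & Straus (1965) and the hardness of quartic nonnegativity proved by Bläser et al. (2025). The certificate for pairwise costs adapts the argument that quadratic programming lies in NP (Vavasis, 1990). Repeated squaring is a standard source of very small numbers; see Jeronimo & Perrucci (2010, Example 10). The new step is to exclude unwanted reversals among all $2^N$ joint actions without increasing the degree.

## 3 Problem Setup: Responses and Witnesses

**The penalty path.** There are $N$ agents and a cost $c:\{0,1\}^N\to\mathbb R$. We identify $c$ with its multilinear extension to $[0,1]^N$. Its *degree* is the degree of that polynomial, and a *pairwise* cost has degree at most two. A target is a law $q$ on joint actions $\mathbf A$, with marginals $p=\mathbb E_q\mathbf A$. Exact extraction deploys the product of these marginals, at cost $F_c(q)=c(p)$. Under KL regularization, a multiplier $\lambda$ changes the target to $q_\lambda\propto q\,e^{-\lambda c}$.

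**The response.** Let $\Psi_c(q)=-\frac{d}{d\lambda}F_c(q_\lambda)|_{\lambda=0}$ be the rate at which deployed cost falls. Since $dp/d\lambda=-\operatorname{Cov}_q(c,\mathbf A)$,

$$
\Psi_c(q)=\sum_{\mathbf a}q(\mathbf a)\,c(\mathbf a)\,\nabla c(p)^\top(\mathbf a-p)
=\tfrac12\,\mathbb E\big[(c(\mathbf A)-c(\mathbf A'))\,\nabla c(p)^\top(\mathbf A-\mathbf A')\big], \tag{1}
$$

where $\mathbf A,\mathbf A'$ are independent draws from $q$. Replacing $c$ by $\alpha c+\beta$ multiplies $\Psi_c$ by $\alpha^2$.

**The witness number.** A *witness* is a law with $\Psi_c(q)<0$. By continuity, it remains a witness after a little mass is added to every joint action. A cost without a witness is *universally monotone*. For any other cost, the *witness number* $w(c)$ is the smallest support size of a witness. The penalty preserves supports. Thus every target on fewer than $w(c)$ joint actions has nonincreasing deployed cost along its whole penalty path.

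## 4 How Many Joint Actions Does a Reversal Need?

By affine invariance, the four-action theorem covers all costs with two values. The table compares it with the results of this section. The lower bounds are proved in Section A.

| Cost values allowed | Largest witness number | Range |
|---|---|---|
| Two (Anonymous, 2026) | $4$ | $N\ge3$ |
| Three | between $N-2$ and $N+1$ | $N\ge7$ |
| Four, or any larger number | $N$ or $N+1$ | $N\ge8$ |

**A third level.** Split the team into $d$ *minor* agents with actions $x\in\{0,1\}^d$ and $n$ *critical* agents with actions $y\in\{0,1\}^n$.

**Theorem 4.1 (Three levels).** *Let $d\ge3$, $n\ge4$, and $\theta=\frac{n-1}{d(n-2)}$. The cost*

$$
c(x,y)=\begin{cases}1,&y\ne0,\\ \theta,&y=0,\ x\ne0,\\ 0,&y=0,\ x=0\end{cases} \tag{2}
$$

*has witness number exactly $n+1$. For $d=3$ this equals $N-2$, and fixing the action of any one agent leaves a universally monotone cost.*

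To see the mechanism, let the target choose one of $m$ critical agents uniformly to act alone. Move a small mass $\varepsilon$ to the cheaper action in which all minor agents act and no critical agent does. After extraction, the probability of avoiding a major incident grows by a factor of about $1+\varepsilon m/(m-1)$. Minor incidents multiply $1-F_c$ by about $1-\varepsilon d\theta$. The move raises deployed cost when $d\theta>m/(m-1)$, which for our $\theta$ requires $m=n$. The main part of the proof shows that no other target produces a reversal with fewer joint actions.

The cost (2) is a convex combination of the universally monotone Boolean costs $\mathbf 1\{y\ne0\}$ and $\mathbf 1\{(x,y)\ne0\}$. It lies within $3/(2d)$ of the first, so witness numbers are unbounded arbitrarily close to Boolean costs. A nondecreasing Boolean cost is universally monotone whenever its four-agent restrictions are (Anonymous, 2026, Section A.9). With three levels, checking all restrictions to $N-1$ agents is insufficient.

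**A fourth level.** One more value brings the lower bound to within one of the general upper bound.

**Theorem 4.2 (Four levels).** *Let $n\ge6$, and choose $B\in(1,2]$ with*

$$
\frac1n<2B-2\sqrt B-1\le\frac1{n-1}. \tag{3}
$$

*For two minor agents, put $G(00)=2$, $G(10)=1$, $G(01)=B$, and $G(11)=0$. Then $c(x,y)=1-\frac12G(x)\mathbf 1\{y=0\}$ has witness number exactly $N=n+2$.*

Such a $B$ exists because the middle expression in (3) increases from $-1$ to $3-2\sqrt2>1/6$ on $[1,2]$. For $n=6$ one may take $B=2$. Hence a cost with values $\{0,\frac12,1\}$ on eight agents already needs eight joint actions.

**Proposition 4.3 (Upper bound).** *Every real-valued cost that has a witness satisfies $w(c)\le N+1$.*

*Proof.* Fix the marginals $p$ of a witness. By (1), $\Psi_c$ is linear on the polytope of laws with these marginals, so it is negative at a vertex. The polytope is defined by nonnegativity and $N+1$ equations. Its vertices have at most $N+1$ positive entries. □

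**A second state.** Transition probabilities can play the role of cost levels. Take $c$ from Theorem 4.1 or 4.2. Consider a fully observed discounted MDP with a start state and an absorbing failure state. In the start state, action $\mathbf a$ causes failure with probability $c(\mathbf a)$, and otherwise the state is unchanged. The safety cost is the indicator of the failure state. The learner maximizes reward minus the penalized cost and a positive multiple of the KL divergence from a behavior policy's occupancy, subject to Bellman flow.

**Corollary 4.4 (Boolean cost, two states).** *If the behavior policy uses fewer than $w(c)$ joint actions in the start state, then the exactly extracted policy's cost is nonincreasing in the multiplier, for every reward, discount, and KL strength. Some behavior policy using $w(c)$ joint actions there gives a reversal with zero reward.*

## 5 Can the Safe Costs Be Classified?

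We now allow any number of cost values. It is easy to plant a reversal on chosen joint actions. The difficulty is that the cost must be defined everywhere, and its other values may create further reversals. The next theorem prevents this. Proofs are in Sections B and C.

**Theorem 5.1 (Embedding).** *Let $P(z_1,\dots,z_m)$ be an integer polynomial of degree at most $k$, where $k\ge2$. On $N=m\max\{k,3\}$ agents, there are an integer cost $c$ of degree at most $k$ and a set of distinct joint actions $X=\{\mathbf a^1,\dots,\mathbf a^m\}$ such that:*

1. *the target with masses $z_j$ on $\mathbf a^j$ has deployed cost $P(z)$;*
2. *every witness $q$ has $q(X)>0$, and $q(\cdot\mid X)$ is also a witness.*

*For fixed $k$, the coefficients of $c$ can be computed in polynomial time.*

**Which supports can occur?** The constructions of Section 4 have many tied costs. Large witness numbers also occur on open sets of costs.

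**Corollary 5.2 (Arbitrary supports).** *Let $\mathcal S$ be a nonempty family of subsets of $\{1,\dots,m\}$, each of size at least two and none containing another. There is a cost whose inclusion-minimal witness supports are exactly the sets $\{\mathbf a^j:j\in S\}$ for $S\in\mathcal S$. Every sufficiently close real-valued cost has the same minimal supports.*

**Recognizing universal monotonicity.** Additive costs never reverse, because (1) is then a variance. Pairwise terms already rule out a classification checkable in polynomial time, unless $\mathrm P=\mathrm{NP}$. Write $\forall\mathbb R$ for the class of problems reducible in polynomial time to the truth of a universal sentence over the reals (Schaefer et al., 2024).

**Theorem 5.3 (Complexity).** *Let the input be a multilinear cost of degree at most $k$, with integer coefficients written in binary. Deciding universal monotonicity is coNP-complete for $k=2$ and $\forall\mathbb R$-complete for every fixed $k\ge4$.*

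There is also an unconditional obstacle to searching over rational targets.

**Proposition 5.4 (Witness precision).** *For every $n\ge1$ there is a cost of degree at most four on $O(n)$ agents, with integer coefficients of $\mathrm{poly}(n)$ bits, that has a witness. Every witness for it gives some joint action a probability in $(0,2^{-2^n}]$.*

## 6 Conclusion

In the KL problem with binary actions, the four-action theorem needs both a two-valued cost and a single state. Relaxing either assumption by one makes the witness number grow linearly with the team. With one state, $N\ge8$, and at least four cost values, its worst case is $N$ or $N+1$.

We have not decided between these two values, and for degree three we prove only coNP-hardness and membership in $\forall\mathbb R$. Our results concern the sign of the response, and the reversals we exhibit are small relative to the range of the cost. It remains open whether passing every test of a fixed size limits the magnitude of a reversal independently of $N$.

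## APPENDIX ROADMAP

Section A proves the two witness bounds and the two-state corollary. Section B constructs the embedding and realizes arbitrary supports. Section C proves the complexity and precision results. No proof uses computer enumeration or the Boolean classification.

## A PROOFS OF THE WITNESS BOUNDS

### A.1 Response with critical agents

Both costs are affine functions of a score $\rho(x,y)=G(x)\mathbf 1\{y=0\}$ with $G\ge0$, so they have the same witnesses as $\rho$. We first reduce the effect of the critical agents to one number.

Let $h=q(y\ne0)$. If $h=1$, the score is constant on the support and $q$ is not a witness. Assume $h<1$. Write $p_j$ for the minor marginals and $\pi_i\le h$ for the critical marginals, and put

$$
\Omega=\sum_{i=1}^n\frac{\pi_i}{1-\pi_i}.
$$

The extension of $\rho$ is $G(p)\prod_i(1-\pi_i)$. By (1), $\Psi_\rho(q)=\Theta\prod_i(1-\pi_i)$, where

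$$
\Theta=\sum_x q(x,0)\,G(x)\big[\nabla G(p)^\top(x-p)+G(p)\,\Omega\big]. \tag{4}
$$

Thus $q$ is a witness exactly when $\Theta<0$.

**Lemma A.1 (Few actions force large odds).** *Suppose a set of at most $m$ critical agents, $m\ge1$, contains an active agent in every supported action with $y\ne0$. Then*

$$
\Omega\ge\frac{h}{1-h/m}. \tag{5}
$$

*In particular, (5) holds if at most $m$ supported actions have $y\ne0$. Every law with $h<1$ has $\Omega\ge h$.*

*Proof.* The marginals of these agents sum to at least $h$. Pad them with zeros to $m$ terms and apply Jensen's inequality to the increasing convex function $t/(1-t)$. For the last two claims, choose one active agent from each action, or take all $n$ agents. □

### A.2 Three levels

Here $G(x)=1-\theta+\theta\prod_j(1-x_j)$. Put $m=n-1\ge3$, so that $\theta=m/(d(m-1))\le1/2$. We reduce the sign of $\Theta$ to an inequality in one variable.

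*Proof of Theorem 4.1.* **No small witness.** We show that (5) implies $\Theta\ge0$. Define

$$
a=q(0,0),\qquad b=q(x\ne0,\,y=0),\qquad v=1-b=a+h,\qquad M=a+(1-\theta)b.
$$

If $b=1$, the cost is constant on the support, so assume $v>0$. Let $b_j=q(x_j=1,y=0)\le\min\{b,p_j\}$. By continuity of (4) in $p$, we may assume $p_j<1$. With odds $o_j=p_j/(1-p_j)$, equation (4) becomes

$$
\frac{\Theta}{\prod_j(1-p_j)}
=M\Omega\Big[(1-\theta)\prod_j(1+o_j)+\theta\Big]+\theta M\sum_jo_j-\theta(1-\theta)\sum_jb_j(1+o_j).
$$

The right side is nondecreasing in each $o_j$, because $M\ge(1-\theta)b_j$. We may therefore lower $p_j$ to $b_j$, which gives $b_j(1+o_j)=o_j$. The resulting expression is affine in each $o_j\in[0,b/v]$, so it suffices to check the corners of this box. A corner with $j$ nonzero coordinates has value

$$
E_j=M\Omega\big[(1-\theta)v^{-j}+\theta\big]-\theta j\,\frac bv\,(1-\theta-M).
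$$

We use two bounds. First, $1-\theta-M=(1-\theta)h-\theta a\le(1-\theta)h$. Second, (5) and $(1-\theta)b\le m-v$ give

$$
M\Omega\ge mh\,\frac{(1-\theta)b+a}{(m-v)+a}\ge mh\,\frac{(1-\theta)b}{m-v}.
$$

Consequently

$$
E_j\ge\frac{(1-\theta)\,b\,h\,m}{(m-v)\,v^j}\,\big[1-\theta\,\phi_j(v)\big],
\qquad \phi_j(v)=1+jv^{j-1}-\Big(1+\frac jm\Big)v^j .
$$

For $j\le2$ we have $\phi_j(v)\le2\le1/\theta$. For $3\le j\le d$,

$$
\phi_j'(v)=jv^{j-2}\big[j-1-(1+j/m)v\big]\ge0\quad\text{on }[0,1],
$$

because $j-2\ge j/3\ge j/m$. Hence $\phi_j(v)\le\phi_j(1)=j(m-1)/m\le1/\theta$. Every $E_j$ is nonnegative.

By Lemma A.1, a witness has at least $n$ actions with $y\ne0$. It also has one with $y=0$, since $h<1$.

**A witness on $n+1$ actions.** Put mass $h/n$ on each $(0,e_i)$ and mass $1-h$ on $(\mathbf 1,0)$. The penalty stays in this family, with $dh/d\lambda=-(1-\theta)h(1-h)$. Moreover,

$$
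1-F_c=(1-h/n)^n(1-\theta+\theta h^d),\qquad
\frac{d}{dh}\log(1-F_c)\Big|_{h=1}=d\theta-\frac n{n-1}=\frac1{(n-1)(n-2)}.
$$

For $h$ slightly below one, the penalty lowers $h$ and therefore raises $F_c$.

**Restrictions for $d=3$.** Fixing $y_i=1$ makes the cost constant. Fixing $y_i=0$ leaves $m$ critical agents, so (5) holds. Fixing $x_j=1$ makes the gradient term in (4) vanish, so $\Theta\ge0$. If $x_j=0$ is fixed, repeat the first argument with $m=n$. Only corners with at most two nonzero coordinates occur, and these required only $\theta\le1/2$. □

### A.3 Four levels

We show separately that a witness needs $n$ actions with $y\ne0$ and two with $y=0$. Grouping the response by pairs of actions leaves only two terms whose signs need checking.

*Proof of Theorem 4.2.* Put $\kappa=B-1$. Condition (3) gives $B>1+\sqrt3/2$, so $6/7<\kappa\le1$. Let $a,b,t,z$ be the masses of $(00,0),(10,0),(01,0),(11,0)$, so that $a+b+t+z+h=1$. Then

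$$
p=(b+z,\ t+z)+hu\quad\text{for some }u\in[0,1]^2.
$$

With these masses and $\Omega$ fixed, (4) is affine in each $p_j$ separately. To prove $\Theta\ge0$, it therefore suffices to take $u\in\{0,1\}^2$.

Write $s=1-p_1$ and $(g_1,g_2)=-\nabla G(p)$. Direct calculation gives

$$
g_1=1+\kappa p_2,\qquad g_2=1-\kappa s,\qquad G(p)=1-p_2+sg_1,
$$

so $g_1\ge1\ge g_2\ge0$. Put $Y=G(p)\Omega+h(u_1g_1+u_2g_2)\ge0$. Substituting $p-x=\sum_{x'}q(x',0)(x'-x)+h(u-x)$ in (4) yields

$$
\Theta=a\big[(2-B)tg_2+2z(g_1+g_2)+2Y\big]+bU+BtV, \tag{6}
$$

where

$$
U=ag_1+zg_2+\kappa t(g_1-g_2)+Y-hg_1,\qquad V=zg_1+Y-hg_2 .
$$

The first term of (6) is nonnegative.

**The term $V$ is always nonnegative.** If $u\ne0$, then $Y\ge hg_2$. If $u=0$, then $s=a+t+h$ and $1-p_2=a+b+h$. Thus $G(p)\ge1-p_2+s\ge1-z$. Using $\Omega\ge h$, we obtain $V\ge z+h(1-z)-h\ge0$.

**The term $U$ is nonnegative under (5) with $m=n-1$.** If $u_1=1$, then $Y\ge hg_1$. Suppose $u_1=0$. Then $s=a+t+h$ and $z+hu_2=p_2-t$, so

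$$
U=ag_1+(p_2-t)g_2+\kappa^2t(p_2+s)+G(p)\Omega-hg_1.
$$

With $a,t,h,\Omega$ fixed, this expression is affine in $p_2\in[t,1]$. We check its two endpoints.

At $p_2=t$, we have $G(p)\ge1-t+s\ge1+h$. Using only $\Omega\ge h$,

$$
U\ge\kappa^2t^2+h^2-\kappa th\ge0. \tag{7}
$$

At $p_2=1$, expansion gives

$$
U=U_0+a(1+B\Omega)+t\big[\kappa Bs+B\Omega-(1+\kappa-\kappa^2)\big],
\qquad U_0=1-(2B-1)h+Bh\Omega. \tag{8}
$$

Since $s\ge t+h$, $\Omega\ge h$, and $6/7<\kappa\le1$, the bracket is at least

$$
\kappa Bt+B^2h-(1+\kappa-\kappa^2)\ge\frac{78t+169h-55}{49}.
$$

If $h\le1/3$, then $U_0\ge1-3h+Bh^2\ge B/9>1/5$. The last term of $U$ is at least $t(78t-55)/49\ge-3025/15288>-1/5$. Hence $U\ge0$.

If $h>1/3$, the bracket is positive. Put $\xi=1/h-1/m>0$, so that (5) reads $\Omega\ge1/\xi$. Then

$$
\frac{U_0}h\ge\xi+\frac B\xi+\frac1m-(2B-1)\ge\frac1m-(2B-2\sqrt B-1), \tag{9}
$$

which is nonnegative by (3). Again $U\ge0$. By Lemma A.1, every witness has at least $n$ actions with $y\ne0$.

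**One action with $y=0$ is insufficient.** Since $V\ge0$ always, (6) shows that a witness has $b>0$. Suppose $a=t=z=0$. The corners with $u_1=1$ have $U\ge0$ as before, and (7) covers $u=(0,0)$. At $u=(0,1)$, we have $s=p_2=h$ and $G(p)=1+\kappa h^2$. Therefore

$$
U\ge h(1+\kappa h^2-2\kappa h)=h\big[1-\kappa+\kappa(1-h)^2\big]\ge0 .
$$

A witness thus has at least $n+2$ actions.

**A witness on $n+2$ actions.** Let $h=1/(\sqrt B+1/n)\in(0,1)$. Put mass $h/n$ on each $(01,e_i)$, mass $b$ on $(10,0)$, and mass $1-h-b$ on $(11,0)$. Then $a=t=0$, $u=(0,1)$, $p_2=1-b$, and $\Omega=1/\sqrt B$. By (6) and (8), as $b\downarrow0$,

$$
\frac\Theta b\longrightarrow U_0=h\Big[\frac1n-(2B-2\sqrt B-1)\Big]<0.
$$

Every sufficiently small $b>0$ gives a witness. □

### A.4 The two-state model

In this model, the multiplier moves the start-state law along a one-state penalty path, at a different speed.

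*Proof of Corollary 4.4.* Let $\nu$ be the behavior law in the start state, $r$ the reward, $\alpha$ the KL strength, and $\gamma\in(0,1)$ the discount. A policy with per-step failure probability $t$ has normalized cost $\varphi(t)=\gamma t/(1-\gamma+\gamma t)$, and $\varphi'>0$.

If $c$ is constant on the support of $\nu$, all occupancies of finite divergence have the same cost. The optimizer then does not depend on $\lambda$.

Otherwise, the optimizer is positive on the support of the behavior occupancy. The flow column of a start-state action is affine in $c(\mathbf a)$. The Lagrange conditions therefore give a start-state law

$$
\nu_\lambda\propto\nu\,e^{r/\alpha}e^{-\tau(\lambda)c}
$$

for some scalar $\tau(\lambda)$. The target cost is $\varphi(\mathbb E_{\nu_\lambda}c)$ and the deployed cost is $\varphi(F_c(\nu_\lambda))$.

By Theorem 4.1 of Anonymous (2026), the optimizer is differentiable in $\lambda$. The same theorem gives the derivative of the target cost as minus the squared norm of the cost vector's weighted projection onto feasible directions. This derivative is negative because the target cost is not constant on the feasible set. Since $\mathbb E_{\nu_\lambda}c$ has negative derivative in $\tau$, we obtain $\tau'(\lambda)>0$.

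The derivative of the deployed cost thus has the sign of $-\Psi_c(\nu_\lambda)$. It is nonpositive when $\nu$ has fewer than $w(c)$ atoms. If $r=0$ and $\nu$ is a smallest witness, then $\nu_0=\nu$ and the derivative at zero is positive. □

## B PROOF OF THE EMBEDDING THEOREM

### B.1 Separating cost scales

A large affine term contributes a large variance to the response. It therefore confines any reversal to one of its own level sets.

**Lemma B.1 (Scale separation).** *Let $Y\subseteq\{0,1\}^N$, and let $u,g$ be multilinear. Suppose $u$ is integer-valued on $Y$ and affine on its convex hull. Suppose $|g|\le\Gamma$ on the cube, with $\Gamma\ge1$, and let $K\ge8N\Gamma$. For a law $q$ on $Y$, let $q'$ be $q$ conditioned on a most likely level set of $u$, and let $1-\varepsilon$ be the mass of that set. Then*

$$
\Psi_{Ku+g}(q)\ge\Psi_g(q')+\varepsilon .
$$

*Proof.* Write $\Delta$ for the difference between values at two independent draws from $q$. Put $V=\frac12\mathbb E(\Delta u)^2$. Integrality gives

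$$
\varepsilon\le\Pr(\Delta u\ne0)\le\mathbb E|\Delta u|\le2V.
$$

Because $u$ is affine on the hull, $\nabla u(p)^\top\Delta\mathbf A=\Delta u$. Equation (1) gives

$$
\Psi_{Ku+g}(q)=K^2V+\tfrac K2\,\mathbb E\big[\Delta u\,(\Delta g+\nabla g(p)^\top\Delta\mathbf A)\big]+\Psi_g(q).
$$

Multilinearity implies $|\partial_ig|\le2\Gamma$ and $|\partial_i\partial_jg|\le4\Gamma$. The middle term is therefore at least $-4N\Gamma KV$.

Next compare $\Psi_g(q)$ with $\Psi_g(q')$, using the second form of (1). The marginals differ by at most $\varepsilon$ in each coordinate. Replacing the gradient therefore changes the value by at most $4N^2\Gamma^2\varepsilon$. The two laws of pairs differ by at most $2\varepsilon$ in total variation, and the integrand, including the factor $\frac12$, is bounded by $2N\Gamma^2$. Replacing the law changes the value by at most $8N\Gamma^2\varepsilon$. The total change is at most $24N^2\Gamma^2V$. Hence

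$$
\Psi_{Ku+g}(q)-\Psi_g(q')\ge(K^2-4N\Gamma K-24N^2\Gamma^2)V\ge8N^2\Gamma^2V\ge\varepsilon. \qquad\square
$$

### B.2 The construction

We apply the lemma twice. A linear term makes $X$ a level set. A quadratic term then separates the points within every other level set.

*Proof of Theorem 5.1.* Let $\ell=\max\{k,3\}$, and divide the agents into blocks $y^1,\dots,y^\ell\in\{0,1\}^m$. Set $\mathbf a^j=(e_j,\dots,e_j)$. Obtain a multilinear polynomial $g$ from $P$ by replacing each monomial $z_{j_1}\cdots z_{j_i}$ with $y^1_{j_1}\cdots y^i_{j_i}$. Then $g(z,\dots,z)=P(z)$.

Let $\mu(y)=\sum_j2^{j-1}y_j$, which is injective on $\{0,1\}^m$. Define affine functions

$$
\delta_1=\sum_jy^1_j-1,\qquad \delta_s=\mu(y^s)-\mu(y^1)\quad(2\le s\le\ell).
$$

For each $s$, choose a block index $\sigma(s)\notin\{1,s\}$. With $C=2^{m+1}$, put

$$
\Lambda=\sum_sC^{s-1}\delta_s,\qquad Q=\sum_sC^{s-1}\delta_s\,\mu(y^{\sigma(s)}).
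$$

Each product in $Q$ has factors on disjoint blocks, so $Q$ is multilinear of degree two.

On the cube, each $\delta_s$ is an integer with $|\delta_s|<C/2$. The value of $\Lambda$ therefore determines every $\delta_s$. Let $Y$ be a level set $\{\Lambda=\Lambda_0\}$. All $\delta_s$ are constant on its convex hull, and there

$$
Q=\Lambda_0\,\mu(y^1)+\text{constant}.
$$

If $\Lambda_0\ne0$, then $Q$ is injective on $Y$, since $\mu(y^1)$ and the $\delta_s$ determine every block. If $\Lambda_0=0$, then $Y=X$, and both $\Lambda$ and $Q$ vanish on its hull.

Define $c=K_1\Lambda+K_2Q+g$. Choose $K_2$ by Lemma B.1 for the function $g$, and then $K_1$ for the function $K_2Q+g$. In each case, take $\Gamma$ to be one plus the sum of the absolute coefficients. This takes polynomial time for fixed $k$, and part 1 holds.

Given any $q$, condition first on a most likely level set of $\Lambda$ and then on a most likely level set of $Q$. Call the result $q''$, and let $\varepsilon_1,\varepsilon_2$ be the fractions discarded. Two applications of Lemma B.1 give

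$$
\Psi_c(q)\ge\varepsilon_1+\varepsilon_2+\Psi_g(q''). \tag{10}
$$

If the first level set is not $X$, then $q''$ is a point mass and $\Psi_g(q'')=0$. Otherwise $q''=q(\cdot\mid X)$ and $\Psi_g(q'')=\Psi_c(q'')$. This proves part 2. □

### B.3 Prescribed supports

We add a large product term for each prescribed support. The slack in (10) then gives stability under perturbation.

*Proof of Corollary 5.2.* Embed

$$
P(z)=\sum_jjz_j+m^{m+1}\sum_{S\in\mathcal S}\prod_{j\in S}z_j.
$$

The uniform law on $S\in\mathcal S$ has deployed cost greater than $m$. As $\lambda\to-\infty$, its tilt tends to a point mass of cost at most $m$. Deployed cost must increase somewhere in between, so some witness has support exactly $S$.

Now suppose the support of $q$ contains none of the prescribed sets. Then $q''$ is a point mass or lies on a face where $P=\sum_jjz_j$. In the latter case $\Psi_g(q'')$ is the variance of $j$. In both cases, $\Psi_g(q'')\ge\frac12(1-\max q'')$. Since $1-\max q\le\varepsilon_1+\varepsilon_2+1-\max q''$, equation (10) gives

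$$
\Psi_c(q)\ge\tfrac12(1-\max q)\ge\tfrac14\Pr(\mathbf A\ne\mathbf A').
$$

By (1), perturbing $c$ by at most $\eta\le1$ changes $\Psi_c(q)$ by $O(\eta)\Pr(\mathbf A\ne\mathbf A')$, uniformly in $q$. For small $\eta$, these laws still are not witnesses. The finitely many witnesses constructed above persist by continuity. □

## C PROOFS OF THE COMPLEXITY RESULTS

### C.1 Hardness

We embed polynomials with one cheap vertex and equally costly remaining vertices. The penalty path is then a straight line.

Let $P$ depend on $z_1,\dots,z_m$, with $P(0)=0$ and $P(e_j)=\alpha>0$ for every $j$. Apply Theorem 5.1 with an additional variable $z_0$ that does not appear in $P$. Write a law on $X$ as $(1-t,tv)$, with $v$ in the simplex. The penalty fixes $v$ and gives $dt/d\lambda=-\alpha t(1-t)$. The embedded cost therefore has a witness if and only if

$$
\frac{d}{dt}P(tv)<0\quad\text{for some }t\in(0,1)\text{ and some }v. \tag{11}
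$$

**Pairwise costs.** For a graph with edge set $E$ and clique number $\omega$, Motzkin & Straus (1965) prove that the maximum of $2\sum_{ij\in E}v_iv_j$ over the simplex is $1-1/\omega$. Given an integer $\beta\ge2$, take

$$
P(z)=(\beta-1)\sum_{j\ge1}z_j-\beta\sum_{ij\in E}z_iz_j.
$$

Condition (11) holds exactly when $\beta(1-1/\omega)>\beta-1$, that is, when $\omega>\beta$. Universal monotonicity is thus coNP-hard at degree two.

**Degree four.** Let $f$ be an integer quartic form, and let $L=\max_j|f(e_j)|$. Duplicate its variables and define

$$
\tilde f(u,u')=f(u+u')+\sum_j\big(L-f(e_j)\big)(u_j-u_j')^4 .
$$

This form equals $L$ at every vertex of its simplex. It is at least $f(u+u')$, with equality when $u=u'$. For $z=(u,u')$, take

$$
P(z)=4\sum_{j\ge1}z_j-\Big(\sum_{j\ge1}z_j\Big)^4+\tilde f(z),
\qquad
\frac d{dt}P(tv)=4(1-t^3)+4t^3\tilde f(v). \tag{12}
$$

Here $\alpha=3+L>0$. By (11), a witness exists exactly when $f$ is negative somewhere on the simplex.

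Bläser et al. (2025, Theorem 2.3) prove that deciding whether a biquadratic form is nonnegative on all real inputs is $\forall\mathbb R$-complete. Such a form $f_0$ is a homogeneous quartic. It takes a negative value exactly when $f(\xi,\xi')=f_0(\xi-\xi')$ does so on the simplex. This proves $\forall\mathbb R$-hardness for every $k\ge4$.

### C.2 Membership

Proposition 4.3 supplies both upper bounds. For fixed degree, the existence of $N+1$ joint actions and weights with $\Psi_c<0$ is an existential real sentence of polynomial size. Universal monotonicity is therefore in $\forall\mathbb R$.

For pairwise costs, we show that the support $\{\mathbf b^1,\dots,\mathbf b^w\}$ of a smallest witness is an NP certificate. Put $c_j=c(\mathbf b^j)$. The gradient of $c$ is affine. For weights $z$ with target cost $\tau=\sum_jc_jz_j$, equation (1) therefore equals

$$
f_\tau(z)=\sum_{i,j}(c_j-\tau)\,\big(\nabla c(\mathbf b^i)^\top\mathbf b^j\big)\,z_iz_j .
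$$

Let $\tau_0$ be the target cost of the witness. Let $z^*$ minimize $f_{\tau_0}$ subject to $z\ge0$, $\sum_jz_j=1$, and $\sum_jc_jz_j=\tau_0$. This minimum is negative, so minimality of the support gives $z^*>0$.

The Hessian is positive semidefinite on the directions preserving both equations. If it had a null direction there, the quadratic would be constant along a line through $z^*$. That line would reach the boundary of the simplex and give a smaller witness. The restricted Hessian is therefore positive definite. The two equations are independent, because $c$ is not constant on the support of a witness. It follows that the linear Lagrange system for $z^*$ is nonsingular at $\tau_0$.

The verifier forms this system with $\tau$ as an indeterminate, and rejects if its determinant vanishes identically. Otherwise, Cramer's rule gives rational functions $z(\tau)$ of polynomial degree and bit size. The verifier accepts if some real $\tau$ has nonzero determinant, $z(\tau)>0$, and $f_\tau(z(\tau))<0$. These are sign conditions on univariate integer polynomials, decidable in polynomial time (Basu et al., 2006, Chapter 10). Any accepted $\tau$ gives a witness, and $\tau_0$ satisfies the conditions. This completes the proof of Theorem 5.3. □

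### C.3 Witness precision

A chain of approximate squarings forces one weight of every witness to be positive and very small.

*Proof of Proposition 5.4.* On the simplex with coordinates $v_0,\dots,v_{n+1}$, put $s_i=v_i/4$. Define residuals $\eta_0=s_0-1/8$ and $\eta_i=s_i-s_{i-1}^2$ for $1\le i\le n$, and let

$$
f=3\sum_{i=0}^n\eta_i^2-s_n^2.
$$

The point $s_i^*=8^{-2^i}$ for $i\le n$ is feasible, with $v_{n+1}$ taking the remaining mass. It has $f<0$.

At any feasible point, $|s_i-s_i^*|\le|\eta_i|+\frac12|s_{i-1}-s_{i-1}^*|$. Cauchy–Schwarz gives $(s_n-s_n^*)^2\le\frac43\sum_i\eta_i^2$. Thus $f<0$ implies $s_n>\frac32|s_n-s_n^*|$, and hence

$$
0<v_n<12\cdot8^{-2^n}\le2^{-2^n}.
$$

Homogenize $f$ using $\sum_iv_i=1$, clear denominators, and embed the polynomial (12). The resulting cost has $O(n)$ agents, coefficients of polynomial bit size, and a witness.

Let $q$ be any witness. Condition it on the costly actions of $X$, obtaining weights $(u,u')$. By Theorem 5.1 and (12), $f(u+u')<0$. Therefore $0<u_n+u_n'\le2^{-2^n}$. One of the two corresponding joint actions has positive probability under $q$, and that probability is at most its conditional probability. □
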